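\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\mathrm{per}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\suf}{\mathrm{suf}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Regular Cover Problem is W[1]-hard,\\ but Fixed-Parameter Tractable\\
if Silent Productions are Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regular cover problem asks whether a finite language $L$ is contained in the
language of an acyclic regular grammar with at most $k$ productions. It was
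recently proved NP-complete by a reduction in which the silent productions, those
that emit no letter, are a negligible error term. We show that these productions
determine the parameterized complexity. The problem is W[1]-hard with parameter
$k+|L|$, even over two letters, but it is fixed-parameter tractable in $k$ when
silent productions are not counted. As a consequence, the original problem has a
fixed-parameter $3/2$-approximation. Assuming the Exponential Time Hypothesis, it
has no fixed-parameter approximation scheme and no exact algorithm with running
time $f(k)n^{o(k/\log k)}$.
\end{abstract}

\section{Introduction}

Measuring a language by the size of its smallest grammar goes back to
Gruska~\cite{Gruska}. Bucher et al.~\cite{Bucher} took up the case of finite
languages, with the number of productions as the measure. If the grammar only has
to generate a finite superset of the language, one obtains cover
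complexity~\cite{HW}. This relaxation comes from proof theory: acyclic tree
grammars describe proofs with $\Pi_1$ cuts~\cite{Hetzl}, and finding a small
covering grammar is a step in compressing a proof~\cite{EEH17}. The corresponding
decision problem for words is the \emph{regular cover problem}. Eberhard, Ebner
and Hetzl~\cite{EEH18} placed it in NP, and Hetzl and Shadman~\cite{HS} proved it
NP-complete, also over two letters.

The reduction in~\cite{HS} determines exactly how many productions with a
nonempty terminal word are needed. It uses up to six further productions of the
form $B\to C$ or $B\to\eps$, which we call \emph{silent}, and absorbs this error
by taking seven copies of the input graph. One may ask whether silent productions
are always just a matter of bookkeeping. For NP-hardness they are, since the proof
in~\cite{HS} applies equally well when they are free of charge.

In this paper we show that for the parameter $k$, the number of productions, they
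separate the tractable case from the intractable one. To our knowledge, the
parameterized complexity of the problem has not been considered before. If silent
productions are free, an optimal cover can be computed in time $f(k)n^{O(1)}$,
where $n$ is the input size (Theorem~\ref{thm.fpt}). If they are counted, the
problem is W[1]-hard, even for binary languages with $O(k)$ words that have a
cover with $k$ non-silent and three silent productions (Theorem~\ref{thm.w1}).
Under the Exponential Time Hypothesis (ETH), the exhaustive search in time
$f(k)n^{O(k)}$ is then optimal up to a logarithmic factor in the exponent.
Our algorithm also gives a fixed-parameter $3/2$-approximation when all
productions are counted (Theorem~\ref{thm.approx}). Under ETH, this ratio cannot be
lowered to $1+\gamma$, for some constant $\gamma>0$ (Theorem~\ref{thm.gap}). We do
not determine the best ratio.

Our reduction takes from~\cite{HS} the use of levels as nonterminals, and the
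use of interchangeable private letters to force the boundaries of productions.
The binary encoding refines the one in~\cite{HS} by a choice of an uncut position,
an argument that Ion et al.~\cite[Section~4.3]{Ion} use for tokenisation. Our
algorithm solves certain systems of patterns with variables. Such systems are
W[1]-hard in general when parameterized by the length of the
patterns~\cite{FSV}. We show that they become tractable under a minimality
condition, which free silent productions allow us to assume. The proof changes
exponents of periodic factors subject to linear equations, a technique known from
word equations~\cite{KP}. The related problem of covering $L$ by $Y^*$ for a small
set $Y$, which has no acyclicity condition, is studied in~\cite{Neraud,HRRV}.

\section{Preliminaries}

For a finite language $L$ we write $n=|L|+\sum_{w\in L}|w|$. The letter $f$
denotes a computable function. See~\cite{Cygan} for W[1] and ETH.

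\begin{definition}[Acyclic Regular Grammar]
A \emph{regular grammar} $G$ has a start symbol $A$ and productions $B\to wC$
or $B\to w$, where $B,C$ are nonterminals and the \emph{label} $w$ is a terminal
word. We regard such a production as an edge from its \emph{tail} $B$ to its
\emph{head}, which is $C$ or an additional sink. Derivations are then paths from
$A$ to the sink. The grammar is \emph{acyclic} if this graph is. A production is
\emph{silent} if its label is $\eps$, and $|G|$ is the number of all productions.
\end{definition}

\begin{definition}[Regular Cover Problem]
A \emph{cover} of $L$ is an acyclic regular grammar $G$ with $L\subseteq L(G)$.
Let $g(L)$ be the least number of productions of a cover, and $g_0(L)$ the least
number of non-silent productions of a cover. The \emph{regular cover problem} is
to decide, given $L$ and $k$, whether $g(L)\le k$.
\end{definition}

Clearly $g_0(L)\le g(L)\le |L|$. Let $\per(y)$ be the least period of a nonempty
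word $y$. We use the following consequence of the theorem of Fine and
Wilf~\cite{FW}:
\begin{equation}\label{eq.fw}
\text{if $y'$ is a factor of $y$ and $|y'|\ge 2\per(y)$, then $\per(y')=\per(y)$.}
\end{equation}

A \emph{2-CSP} consists of a multigraph $H=(V,E)$ without loops or isolated
vertices, a domain $\{0,\dots,D\}$, and a binary relation $R_e$ on the domain for
every edge $e$. An assignment $(t_i)_{i\in V}$ \emph{violates} $e=(i,j)$ if
$(t_i,t_j)\notin R_e$. We reduce from the following known results.

\begin{theorem}\label{thm.csp}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Satisfiability of 2-CSPs with bipartite $H$ is W[1]-hard with parameter
$|E|$. Under ETH, it cannot be decided in time $f(|E|)D^{o(|E|/\log|E|)}$.
\item Under ETH, there are constants $\eta>0$ and $\Delta$ such that no algorithm
with running time $f(|E|)D^{O(1)}$ distinguishes satisfiable 2-CSPs of maximum
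degree at most $\Delta$ from those in which every assignment violates at least
$\eta|E|$ edges.
\end{enumerate}
\end{theorem}

The W[1]-hardness is the usual reduction from Clique with every edge subdivided.
The lower bound in (i) is due to Marx~\cite{Marx}, see
\cite[Theorem~1.4]{KMPS}. Part (ii) is proved in~\cite[Theorem~1.2]{GLRSW} with
parameter $|V|$ and no degree bound. To obtain our form, replace each family of
$r$ parallel constraints by $\lceil r|V|^2/|E|\rceil$ copies of their
intersection. This leaves at most $2|V|^2$ constraints and at least half of the gap.
Then apply the expander replacement of Papadimitriou and Yannakakis, in the form
of~\cite[Lemma~4.1]{Dinur}.

\section{W[1]-Hardness of the Regular Cover Problem}

\subsection{Language construction}

Fix a 2-CSP whose graph $H=(V,E)$ has maximum degree at most $\Delta$. The exact
reduction and the gap reduction use the same construction with different layouts.

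\begin{definition}
Let $\chi:V\to\mathbb Z$ be a proper colouring. Orient every edge $e=(i,j)$ so
that $\chi(i)<\chi(j)$, and define its \emph{levels} by
\[
(\ell_{e,0},\ell_{e,1},\ell_{e,2},\ell_{e,3})
=(\chi(i)-1,\ \chi(i),\ \chi(j),\ \chi(j)+1).
\]
A \emph{layout} consists of $\chi$ and a partition of $E$ into $\tau$ nonempty
classes such that different edges of a class have no level in common.
\end{definition}

Fix a layout. Take letters $z_i$ for $i\in V$, letters $a_e,m_e,b_e$ for $e\in E$,
and a letter $\#$. For $e=(i,j)$ put
\[
W_e=\prod_{(t,t')\in R_e} a_e\,z_i^{D-t}\,m_e\,z_j^{t'}\,b_e\,\#,
\]
with the factors in any order. We introduce \emph{ports}. Each port $P$ has a level
$\lev(P)$ and a text $Z_P$, as follows, where $0\le s\le3$:
\[
\begin{array}{c|c|c|l}
\text{port}&\text{level}&\text{text}&\text{kind}\\ \hline
O_i&\chi(i)&z_i^D&\text{plain}\\
Q_{e,s}&\ell_{e,s}&\eps&\text{plain}\\
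P_{e,s}&\ell_{e,s}&W_e&\text{test}
\end{array}
\]
Every edge $e=(i,j)$ has three \emph{links}
\[
(Q_{e,0},a_e,Q_{e,1}),\qquad (O_i,m_e,O_j),\qquad (Q_{e,2},b_e,Q_{e,3}),
\]
whose middle entries are the \emph{link letters}.

The ports are arranged in \emph{threads}. Every plain port is a thread on its
own. For each class of the layout, the test ports of its edges form one thread,
in increasing order of level. A thread with $h$ ports has $h+1$ \emph{bundles}:
one before its first port, one between any two consecutive ports, and one after
its last port. A bundle is a set of three new letters, called \emph{markers}.

A \emph{selection} $\sigma$ chooses one marker from every bundle. Reading the
selected markers and the texts along a thread gives a word. For a port $P$ of the
thread, let $\pre_\sigma(P)$ and $\suf_\sigma(P)$ be the parts of this word before
and after the text of $P$. The language $L$ consists of the following words, for
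all selections $\sigma$:
\begin{enumerate}[label=(W\arabic*)]
\item $\pre_\sigma(P)\,Z_P\,\suf_\sigma(P)$ for every port $P$;
\item $\pre_\sigma(P)\,Z_P\,\lambda\,Z_{P'}\,\suf_\sigma(P')$ for every link
$(P,\lambda,P')$;
\item $\pre_\sigma(P_{e,s})\,W_e\,\suf_\sigma(P_{e,t})$ for every edge $e$ and
$0\le s<t\le3$.
\end{enumerate}
Let $k$ be the number of markers plus the number of links. There are
$2(|V|+4|E|)+4|E|+\tau$ bundles, so
\begin{equation}\label{eq.k}
3|E|\le k\le 54|E|.
\end{equation}

The value of $i$ will be the position at which a cover splits $z_i^D$. The words
(W3) will demand a path of three productions that spells a factor of $W_e$.
Silent productions provide such a path at once. Without them, the productions
of the three links of $e$ have to provide it, and they can do so only if $e$ is
satisfied.

\subsection{Grammar construction}

\begin{lemma}\label{lem.upper}
Suppose that there are $r$ levels. Then $L$ has a cover with $k$ non-silent and
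$r-1$ silent productions. If the 2-CSP is satisfiable, then $L$ has a cover with
$k$ productions and $r+1$ nonterminals.
\end{lemma}

\begin{proof}
Take a start symbol $A$ and a nonterminal $N_\ell$ for every level $\ell$. Split
every text as $Z_P=Z_P^-Z_P^+$. If $\lambda$ is a marker between consecutive ports
$P,P'$, or if $(P,\lambda,P')$ is a link, take the production
\[
N_{\lev(P)}\to Z_P^+\,\lambda\,Z_{P'}^-\,N_{\lev(P')}.
\]
For a marker $\mu$ before the first port $P$ of a thread, take
$A\to\mu Z_P^-N_{\lev(P)}$. For a marker $\mu$ after the last port $P$, take
$N_{\lev(P)}\to Z_P^+\mu$. These $k$ productions are non-silent, form an acyclic
grammar, and generate all words (W1) and (W2).

For the first claim, put $Z_P^-=\eps$ for all $P$ and join consecutive levels by
silent productions. These lead from $N_{\ell_{e,s}}$ to $N_{\ell_{e,t}}$ whenever
$s<t$, so the words (W3) are generated as well.

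For the second claim, let $(t_i)$ be a satisfying assignment, and put
$Z_{O_i}^-=z_i^{t_i}$. The productions of the links of $e=(i,j)$ then form a path
through $N_{\ell_{e,0}},\dots,N_{\ell_{e,3}}$ with labels $a_e$,
$u_e=z_i^{D-t_i}m_ez_j^{t_j}$ and $b_e$. Since $(t_i,t_j)\in R_e$, we can write
$W_e=W'a_eu_eb_eW''$. Split the texts of $P_{e,0},\dots,P_{e,3}$ after $W'$,
$W'a_e$, $W'a_eu_e$ and $W'a_eu_eb_e$ respectively. The part of the path from
$N_{\ell_{e,s}}$ to $N_{\ell_{e,t}}$ spells the part of $W_e$ between the
corresponding splits. Hence the words (W3) are generated.
\end{proof}

\subsection{Lower bound}

Let $G$ be a cover of $L$ in which every production occurs in a derivation of a
word of $L$. Every label is then a factor of a word of $L$. In particular, it
contains at most one marker from each bundle.

A production is \emph{proper for a marker} $\mu$ if its label is a factor of a
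word (W1) and contains $\mu$ but no other marker. It is \emph{proper for a link}
$(P,\lambda,P')$ if its label is a factor of $Z_P\lambda Z_{P'}$ that contains
$\lambda$. No production is proper for two different markers or links. For every
marker and every link that has a proper production, choose one and call it
\emph{principal}. All other productions are \emph{extra}. Let $X$ be the number of
extra productions.

Given a selection, call a production \emph{active} if all markers in its label are
selected. For a uniformly random selection, a production with $t$ markers is
active with probability $3^{-t}$.

\begin{lemma}\label{lem.count}
$G$ has at least $k$ non-silent productions, and $|G|\ge k+X/3$.
\end{lemma}

\begin{proof}
Suppose that $Y_1$ markers and $Y_2$ links have no proper production. Let $X_1$ be
the number of productions whose label is a factor of a word (W1) and contains at
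least two markers. If one of the $Y_1$ markers is selected, then a derivation of the
word (W1) of its thread emits it by one of these $X_1$ productions, which is
active. We take expectations and use $t3^{-t}\le2/9$ for $t\ge2$. This gives
$Y_1/3\le 2X_1/9$.

Let $X_2$ be the number of productions whose label contains both a link letter
and a marker of a plain thread. Such a label is not a factor of a word (W1) or
(W3), so it contains exactly one link letter. Let $(P,\lambda,P')$ be one of the
$Y_2$ links. Choose three of its words $\mu Z_P\lambda Z_{P'}\mu'$, with three
different $\mu$ and three different $\mu'$. In a derivation of each of them, the
production that emits $\lambda$ also emits $\mu$ or $\mu'$. This gives three
different productions, so $X_2\ge3Y_2$.

The $X_1+X_2$ productions are distinct, extra and non-silent, and
$Y_1+Y_2\le\frac23(X_1+X_2)\le\frac23X$. There are $k-Y_1-Y_2$ principal
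productions, all non-silent. Both claims follow.
\end{proof}

\begin{lemma}\label{lem.sound}
There is an assignment that violates at most $(9\Delta+6\tau)(|G|-k)$ edges.
\end{lemma}

\begin{proof}
Since $t3^{-t}\le1/3$ for all $t$, we can fix a selection $\sigma$ for which the
active extra productions contain at most $X/3$ markers in total. From now on we
consider only the words defined by $\sigma$. Their derivations use only active
productions. Call a bundle \emph{good} if its selected marker occurs in no active
extra production. This marker is then always emitted by its principal production,
which we call the production of the bundle.

Call a port $P$ \emph{good} if both adjacent bundles are good. In this case let
$\inn(P)$ be the head of the production of the bundle before $P$, and $\out(P)$
the tail of the production of the bundle after $P$. If $P$ precedes $P'$ on a
thread and both are good, then a derivation of the word (W1) shows that
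\begin{equation}\label{eq.order}
\inn(P)\preceq\out(P)\prec\inn(P')\preceq\out(P'),
\end{equation}
where $\prec$ denotes reachability by a nonempty path. So a vertex is $\inn(P)$ or
$\out(P)$ for at most one port $P$ of each thread.

If $O_i$ is good, the production of the bundle before it has a label
$\mu z_i^{t_i}$ with $0\le t_i\le D$. Otherwise put $t_i=0$. This is our
assignment. Call an edge $e=(i,j)$ \emph{intact} if
\begin{enumerate}[label=(\alph*)]
\item the ports $O_i,O_j,P_{e,0},\dots,P_{e,3}$ are good;
\item no extra production has its head or tail at a vertex $\inn(P_{e,s})$ or
$\out(P_{e,s})$;
\item no extra production without markers contains $z_i$, $z_j$ or $m_e$.
\end{enumerate}
At most $2\Delta X/3$ edges fail (a), since a bundle is adjacent to at most two
ports. At most $2\tau X$ further edges fail (b), by~\eqref{eq.order}. A label
without markers contains only $\#$ and letters that belong to a single edge or to
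its endpoints, so at most $2\Delta X$ edges fail (c). By Lemma~\ref{lem.count}, all
but $(3\Delta+2\tau)X\le(9\Delta+6\tau)(|G|-k)$ edges are intact. It remains to
show that an intact edge $e=(i,j)$ is not violated.

Consider a derivation of the word $\mu z_j^D\mu'$ of $O_j$. The productions
between those of the two bundles have labels in $z_j^*$. They are extra, and hence
silent by (c). So the production of the second bundle has label $z_j^{D-t_j}\mu'$.
In a derivation of the word (W2) of the link $(O_i,m_e,O_j)$, the productions
between those of the two bundles therefore spell
\[
u_e=z_i^{D-t_i}m_ez_j^{t_j}.
\]
By (c), the non-silent ones among them are principal, so there is just one, that
of the link. Thus the principal production of this link has label $u_e$. The
principal productions of the other two links of $e$, if they exist, have labels
$a_e$ and $b_e$. Let $F$ be the set of these at most three productions.

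For $s<t$, a derivation of the word (W3) contains a path $\pi_{st}$ from
$\inn(P_{e,s})$ to $\out(P_{e,t})$ that spells a factor of $W_e$. It is nonempty
by~\eqref{eq.order}, and every principal production on it belongs to $F$. By (b),
its first and last productions belong to $F$. The paths
$\pi_{03},\pi_{13},\pi_{23}$ start at three different vertices, so $F$ has three
elements, with different tails. The paths $\pi_{01},\pi_{02},\pi_{03}$ end at three
different vertices, so the heads of the elements of $F$ are $\out(P_{e,1})$,
$\out(P_{e,2})$ and $\out(P_{e,3})$. By (b), no extra production can follow an
element of $F$.

Consequently $\pi_{01},\pi_{02},\pi_{03}$ use only productions from $F$. They have
a common start and the tails in $F$ are different, so of any two of these paths
one is a prefix of the other. They are nonempty and have different ends, so one of
them uses all three elements of $F$. It spells a factor of $W_e$ that is a
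product of $a_e,u_e,b_e$ in some order. This factor contains $a_e$ and $b_e$ but
not $\#$. Hence it equals $a_ez_i^{D-t}m_ez_j^{t'}b_e$ for some $(t,t')\in R_e$,
and $(t_i,t_j)=(t,t')$.
\end{proof}

\subsection{Binary encoding}

\begin{lemma}\label{lem.binary}
Given any finite $L\subseteq\Sigma^*$, one can compute in polynomial time an
injective morphism $\varphi:\Sigma^*\to\{0,1\}^*$ with $g(\varphi(L))=g(L)$ and
$g_0(\varphi(L))=g_0(L)$.
\end{lemma}

\begin{proof}
Let $b=|L|^2+1$. For $a\in\Sigma$ and $1\le r\le b$, choose pairwise different
\emph{blocks} $\beta_{a,r}\in110\{00,10\}^*$ of a common, logarithmic length. Put
$\varphi(a)=\beta_{a,1}\cdots\beta_{a,b}$. In a product of blocks, $11$ occurs only
at the beginning of a block, so blocks occur only at the intended positions.
Applying $\varphi$ to the labels turns a cover of $L$ into a cover of $\varphi(L)$
with the same graph and the same silent productions.

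Conversely, take a cover of $\varphi(L)$ that is optimal for $g$ or for $g_0$. It
has at most $|L|$ non-silent productions. Fix one derivation for every word. Each
uses a production at most once, so altogether they cut the words at fewer than $b$
interior positions. Hence there is an $r$ such that no occurrence of a block
$\beta_{a,r}$ is cut. Replace each label by the sequence of letters $a$ given by
the occurrences of blocks $\beta_{a,r}$ in it. The derivation of $\varphi(w)$ now
spells $w$, and silent productions remain silent.
\end{proof}

\subsection{Reduction}

\begin{theorem}\label{thm.w1}
Over the alphabet $\{0,1\}$, the regular cover problem is W[1]-hard with parameter
$k+|L|$. Under ETH, it cannot be solved in time $f(k)n^{o(k/\log k)}$. Both
statements hold for instances with $|L|=O(k)$ and $g_0(L)=k$ that have a cover
with $k$ non-silent and three silent productions.
\end{theorem}

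\begin{proof}
Given a bipartite 2-CSP, take $\chi:V\to\{1,2\}$ and put every edge in a class of
its own. There are four levels. Every word contains at most five markers, so
$|L|=O(|E|)$ and $L$ can be constructed in polynomial time. By
Lemmas~\ref{lem.upper} and~\ref{lem.count}, we have $g_0(L)=k$, and three silent
productions suffice. If the 2-CSP is satisfiable, then $g(L)\le k$ by
Lemma~\ref{lem.upper}. If $g(L)\le k$, then it is satisfiable by
Lemma~\ref{lem.sound}. Now apply Lemma~\ref{lem.binary},~\eqref{eq.k} and
Theorem~\ref{thm.csp}(i).
\end{proof}

\begin{theorem}\label{thm.gap}
Under ETH, there is a constant $\gamma>0$ such that no algorithm with running time
$f(k)n^{O(1)}$ distinguishes $g(L)\le k$ from $g(L)>(1+\gamma)k$, even for
$L\subseteq\{0,1\}^*$ with $g_0(L)=k$.
\end{theorem}

\begin{proof}
Take an instance as in Theorem~\ref{thm.csp}(ii), with $V=\{1,\dots,|V|\}$. Put
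$\chi(i)=3i$, and partition $E$ greedily into $\tau\le2\Delta$ matchings. This is a
layout, and $L$ can be constructed in time $2^{O(|E|)}D^{O(1)}$. Again $g_0(L)=k$,
and $g(L)\le k$ if the instance is satisfiable. If every assignment violates at
least $\eta|E|$ edges, then Lemma~\ref{lem.sound} and~\eqref{eq.k} give
\[
g(L)-k\ge\frac{\eta|E|}{21\Delta}\ge\frac{\eta k}{1134\Delta}.
\]
Put $\gamma=\eta/(1200\Delta)$ and apply Lemma~\ref{lem.binary}.
\end{proof}

\section{Fixed-Parameter Tractability for Free Silent Productions}

The alphabet is now arbitrary. When silent productions are free, a derivation may
skip any production. We first isolate what this means for equations on words.

\subsection{Pattern systems}

\begin{definition}
A \emph{pattern system} is a list of equations $w_1=\alpha_1,\dots,w_q=\alpha_q$,
where the $w_r$ are nonempty words and the \emph{patterns} $\alpha_r$ are words
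over a set of variables. A \emph{solution} assigns nonempty words to the variables
so that all equations hold. A \emph{subsystem} is obtained by deleting individual
occurrences of variables. A system is \emph{minimal} if it has a solution but no
proper subsystem has one.
\end{definition}

Fix a minimal system and write $\alpha_1\cdots\alpha_q=x_1\cdots x_M$, where the
variables $x_i$ need not be different. Write $w_1\cdots w_q$ on the positions
$0,1,\dots$ of a two-way infinite word $T$, and fill all other positions with
pairwise different new letters. A solution is described by its \emph{cuts}
$c_0<\dots<c_M$: occurrence $i$ occupies the interval $[c_{i-1},c_i)$ and carries
the \emph{token} $y_i=T[c_{i-1},c_i)$. We call $i-1$ and $i$ the \emph{ends} of
this occurrence. An index at the beginning or end of a pattern is \emph{fixed};
its cut is known from the input.

Let $c$ be the lexicographically least solution. The \emph{error} of an integer
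vector $\tilde c$ is $\max_i|\tilde c_i-c_i|$. We will find $c$ by reducing the
error step by step. Put
\[
B=4^{M+1},\qquad C=100M^2B^2.
\]

\begin{definition}
A pair $(s,S)$ of positive integers is a \emph{gap} if $S\ge Cs$ and none of the
numbers $|y_i|$ and $\per(y_i)$ lies strictly between $s$ and $S$.
\end{definition}

Fix a gap. Occurrence $i$ is \emph{short} if $|y_i|\le s$. Otherwise $|y_i|\ge S$,
and we call it \emph{periodic} if $\per(y_i)\le s$ and \emph{aperiodic} if
$\per(y_i)\ge S$.

The \emph{run} of a periodic occurrence $i$ is the maximal interval containing
$[c_{i-1},c_i)$ on which $T$ has period $\per(y_i)$. For an ordered pair $i\ne j$
of aperiodic occurrences of the same variable, the \emph{offset} is
$h_{ij}=c_j-c_i$. Their \emph{match} is the maximal interval containing
$[c_{i-1},c_i)$ on which $T[z]=T[z+h_{ij}]$. If $[l,r)$ is a run or a match, then
$l$ and $r$ are called \emph{landmarks}.

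\subsection{Locating the cuts}

\begin{lemma}\label{lem.landmarks}
Given a gap $(s,S)$ and a vector $\tilde c$ of error at most
$\delta=\lfloor S/100\rfloor$, one can compute in polynomial time a set of $O(M^2)$
integers that contains all offsets and all landmarks.
\end{lemma}

\begin{proof}
Let $I_i=[\tilde c_{i-1}+\delta,\tilde c_i-\delta)$. If occurrence $i$ is not
short, then $I_i\subseteq[c_{i-1},c_i)$ and $|I_i|\ge96\delta$. We do not know the
types of the occurrences, so we carry out the following computations for all $i,j$
for which they are defined.

If $i$ is periodic, then $\per(T[I_i])=\per(y_i)$ by~\eqref{eq.fw}, as
$s\le\delta$. We find its run by extending $I_i$.

Let $i\neq j$ be aperiodic occurrences of the same variable. Compute all $h$ with
$|h-(\tilde c_j-\tilde c_i)|\le2\delta$ and $T[I_i+h]=T[I_i]$. One of them is
$h_{ij}$. If there is more than one, then $p=\per(T[I_i])\le4\delta$. In that case
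choose any such $h$, and let $[l,r)$ and $[l',r')$ be the maximal intervals of
period $p$ that contain $I_i$ and $I_i+h$. The intervals $I_i+h$ and $I_i+h_{ij}$
overlap in at least $p$ positions, so $[l',r')$ is also the maximal interval of
period $p$ that contains $I_i+h_{ij}$. Since $p<S$, the token $y_i$ does not have
period $p$. Hence $l>c_{i-1}$ or $r<c_i$. The same break of the period appears in
occurrence $j$, so $h_{ij}=l'-l$ or $h_{ij}=r'-r$. This leaves at most two
candidates for the offset. For each of them we find the match by extending $I_i$.
\end{proof}

Put $R=16MBs$, so that $S\ge3R$. Consider the following linear equations in
unknowns $u_0,\dots,u_M$:
\begin{enumerate}[label=(E\arabic*)]
\item $u_i=c_i$ for every fixed index $i$;
\item $u_i-u_{i-1}=0$ for every short occurrence $i$;
\item $u_j-u_i=h_{ij}$ and $u_{j-1}-u_{i-1}=h_{ij}$ for aperiodic occurrences
$i\ne j$ of the same variable;
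\item $u_i-u_{i-1}-u_j+u_{j-1}=0$ for periodic occurrences $i\ne j$ of the same
variable;
\item $u_i=z$ for every index $i$ and landmark $z$ with $|c_i-z|\le R$.
\end{enumerate}
They may be inconsistent, but $c$ satisfies each of them up to an additive error
of $R$. Every row of the coefficient matrix is an integer vector of $\ell_1$-norm
at most $4$. By Hadamard's inequality, all its minors have absolute value at most
$B$. The next lemma is the place where minimality is used.

\begin{lemma}\label{lem.rank}
The coefficient matrix of \textup{(E1)--(E5)} has rank $M+1$.
\end{lemma}

\begin{proof}
Otherwise take a nonzero vector $v$ in its kernel whose support $J$ is minimal. By
Cramer's rule we may assume that $v$ is integral and $|v_i|\le B$ for all $i$. No
index in $J$ is fixed, and for $i\in J$ the cut $c_i$ has distance more than $R$
from every landmark.

Form a multigraph on $J$. Join two indices by a \emph{short edge} if they occur in
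a common equation (E2), by a \emph{matching edge} if they occur in a common
equation (E3), and by a \emph{periodic edge} if they are ends of periodic
occurrences of the same variable. The restriction of $v$ to a component is again
in the kernel, so this multigraph is connected. The two indices in an equation
(E2) or (E3) are both in $J$ or both outside.

Write $U(z,\rho)=T[z-\rho,z+\rho)$. The distance from the landmarks has the
following consequences.
\begin{enumerate}[label=(\arabic*)]
\item If $i,j$ are joined by a matching edge, then $U(c_i,R)=U(c_j,R)$.
\item If $i\in J$ is an end of a periodic occurrence with token $y$, then
$[c_i-R,c_i+R)$ lies in its run. By~\eqref{eq.fw}, $\per(U(c_i,\rho))=\per(y)$ for
$s\le\rho\le R$.
\item Suppose that we move only cuts with index in $J$, each by at most $R$, and that
we move the ends of each matching edge by the same amount. Then aperiodic
occurrences of the same variable still carry equal nonempty tokens. Indeed, their
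offsets do not change, they stay inside their matches, and $S\ge3R$.
\end{enumerate}

\emph{Case 1: $p=\per(U(c_i,R/2))\le3Ms$ for some $i\in J$.}
We claim that $\per(U(c_j,R/4))=p$ for every $j\in J$. Follow a path from $i$ to
$j$, and decrease the radius by $s$ at every step. The radius stays at least
$R/2-Ms\ge R/4\ge\max(p,s)$. The least period is preserved along a short edge
by~\eqref{eq.fw}, along a matching edge by (1) and~\eqref{eq.fw}, and along a
periodic edge by (2). A last application of~\eqref{eq.fw} proves the claim. By (2),
every periodic occurrence with an end in $J$ has least period $p$.

We show that $c+pv$ and $c-pv$ are both solutions. Every cut moves by at most
$pB\le R/4-s$. A short occurrence with ends in $J$ is translated by a multiple of
$p$ inside an interval of period $p$, so its token does not change. Aperiodic
occurrences are covered by (3). Finally, consider a variable with periodic
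occurrences, at least one of which has an end in $J$. All its occurrences stay
inside their runs, which have period $p$, and their left cuts move by multiples of
$p$. Their new lengths are positive, and equal by (E4). So their new tokens are
equal. One of the two solutions is lexicographically smaller than $c$, a
contradiction.

\emph{Case 2: $\per(U(c_i,R/2))>3Ms$ for all $i\in J$.}
By (2), no index in $J$ is an end of a periodic occurrence. We look for integers
$o_i$, $i\in J$, that obey the rules
\[
o_j=o_i\ \text{ on short edges},\qquad
o_j-o_i=c_j-c_i\ \text{ on matching edges}.
\]
Put $o_i=c_i$ for one index $i$, and define the others by these rules along a
spanning tree. Then $|o_i-c_i|\le Ms$ for all $i\in J$. Let $\rho=R-Ms$.

Consider any edge between $i$ and $j$, and let $o'$ be the value for $j$ that its
rule derives from $o_i$. Then $U(o',\rho)=U(o_i,\rho)$; for a matching edge this
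follows from (1). Applied to the tree, this shows that all words $U(o_i,\rho)$ are
equal. For an arbitrary edge we thus have $U(o',\rho)=U(o_j,\rho)$ and
$|o'-o_j|\le(2M+1)s\le3Ms$. If $o'\ne o_j$, then $U(o_j,\rho)$ has a period of at
most $3Ms$. So does its factor $U(c_j,R/2)$, which is excluded. Hence the rules
hold on all edges.

Move $c_i$ to $o_i-1$ for every $i\in J$. The short occurrences with ends in $J$
become empty. The other short occurrences and the periodic ones do not move, and
(3) applies to the aperiodic ones. If some occurrence has become empty, we delete
all the empty ones and obtain a solution of a proper subsystem, contrary to
minimality. Otherwise there is no short edge, so $o_i=c_i$ for all $i\in J$, and we
have obtained a solution that is lexicographically smaller than $c$.
\end{proof}

\begin{lemma}\label{lem.jump}
Given a gap $(s,S)$ and a vector of error at most $\lfloor S/100\rfloor$, one can
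compute in time $2^{O(M^2)}n^{O(1)}$ a list of $2^{O(M^2)}$ vectors, one of which
has error at most $Cs$.
\end{lemma}

\begin{proof}
Compute the set from Lemma~\ref{lem.landmarks} and add the fixed cuts to it,
among them $c_0=0$. Enumerate all nonsingular integer matrices $K$ of order $M+1$ whose
rows have $\ell_1$-norm at most $4$, and all vectors $b$ with entries in this set.
For each pair, output $K^{-1}b$ rounded to integers. By Lemma~\ref{lem.rank}, one of
the pairs consists of $M+1$ independent equations from (E1)--(E5). For this pair
$\|Kc-b\|_\infty\le R$, and the entries of $K^{-1}$ have absolute value at most
$B$. So the error is at most $(M+1)BR+1\le Cs$.
\end{proof}

\begin{lemma}\label{lem.solve}
There is an algorithm that takes a pattern system with $M$ occurrences of
variables and words of total length at most $n$, runs in time
$2^{O(M^3)}n^{O(1)}$, and either outputs a solution or gives up. It never gives up
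on a minimal system.
\end{lemma}

\begin{proof}
The algorithm checks every candidate before it outputs it, so it suffices to
describe a successful branch for a minimal system. Round each of the numbers $1$,
$n$, $|y_i|$ and $\per(y_i)$ up to a power of two, and let $s_1>\dots>s_m=1$ be the
resulting values. Then $m\le2M+2$. We guess this sequence. There are at most
$2^{\lceil\log_2n\rceil+1}\le4n$ possibilities.

For $j=1,\dots,m$ we compute a vector of error at most $Cs_j$. For $j=1$ the zero
vector will do. Note that we can always pass from error $\delta$ to error
$\delta'$, for integers $\delta\ge\delta'\ge1$, by trying the
$(O(\delta/\delta'))^{M+1}$ points of a grid. If $s_j/2<Cs_{j+1}$, this gives the
step from $j$ to $j+1$ with $2^{O(M^2)}$ branches. Otherwise $(s_{j+1},s_j/2)$ is a
gap. We then use a grid to reach error $\lfloor s_j/200\rfloor$ and apply
Lemma~\ref{lem.jump}, again with $2^{O(M^2)}$ branches. At the end we try all
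integer vectors within distance $C$ of the current one, and $c$ is among them. On
every branch we truncate the entries to $[0,n]$, which does not increase the
error. There are $2^{O(M^3)}n$ branches in total.
\end{proof}

\subsection{Grammar construction}

\begin{theorem}\label{thm.fpt}
Given $L$, $k\ge0$ and $d\ge1$, one can decide in time $2^{2^{O(k)}}n^{O(1)}$
whether $L$ has a cover with at most $d$ nonterminals and at most $k$ non-silent
productions. If so, one can construct such a cover with at most $d$ silent
productions. In particular, deciding $g_0(L)\le k$ is fixed-parameter tractable.
\end{theorem}

\begin{proof}
Given such a cover, order its nonterminals topologically, and let $Y_i$ be the set
of nonempty labels of the productions whose tail is the $i$-th nonterminal. Then
\begin{equation}\label{eq.layers}
L\subseteq(Y_1\cup\{\eps\})\cdots(Y_d\cup\{\eps\}),\qquad \sum_i|Y_i|\le k.
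\end{equation}
Conversely, sets satisfying~\eqref{eq.layers} give a cover of the required kind.
Its productions are $N_i\to yN_{i+1}$ for $y\in Y_i\cup\{\eps\}$, where $N_{d+1}$
is omitted.

The case $L\subseteq\{\eps\}$ is trivial. Empty sets $Y_i$ can be dropped, so we may
assume $d\le k$. We reject if $|L|>2^k$, since~\eqref{eq.layers} then fails.
Otherwise we enumerate all ways to distribute $k$ variables over $d$ layers, and to
give each nonempty word of $L$ a pattern that has at most one variable from each
layer, in the order of the layers. This yields $2^{2^{O(k)}}$ pattern systems, each
with at most $k2^k$ occurrences. Sets satisfying~\eqref{eq.layers} exist if and only
if one of these systems has a solution, and a solution provides such sets.

Our family of systems is closed under taking subsystems. Hence, if one of its
members has a solution, then one of its members is minimal. It suffices to run
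the algorithm of Lemma~\ref{lem.solve} on all of them.
\end{proof}

\begin{theorem}\label{thm.approx}
A cover of $L$ with at most $\frac32g(L)$ productions can be computed in time
$2^{2^{O(g(L))}}n^{O(1)}$.
\end{theorem}

\begin{proof}
We may assume $|L|\ge2$. Take a cover with $g(L)$ productions in which every
nonterminal occurs in a derivation. We claim that every nonterminal is the tail of
at least two productions. If a nonterminal other than the start symbol had only
one, we could substitute its right-hand side everywhere and save a production. If
the start symbol had only one, it would have the form $A\to wA'$, as $|L|\ge2$. By
acyclicity, $A'$ would be the head of no other production. We could then prefix $w$
to the labels of the productions with tail $A'$ and start at $A'$, which again
saves a production. Hence the cover has at most $g(L)/2$ nonterminals.

Apply Theorem~\ref{thm.fpt} with $d=\lfloor k/2\rfloor$ for $k=2,3,\dots$. The
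first success occurs for some $k\le g(L)$ and gives a cover with at most
$k+d\le\frac32g(L)$ productions.
\end{proof}

\end{document}
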